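\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Convection-Enabled Global Rapid Stabilization of a 2D Poiseuille Flow by a Single Boundary Input}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
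\maketitle

\begin{abstract}
One real-valued input, multiplying a fixed pattern of blowing and suction, can return a channel flow to its laminar state at any exponential rate. We study the two-dimensional Navier-Stokes equations in a periodic channel driven by a nonzero pressure gradient, with zero tangential velocity at the walls. Given any Reynolds number and any rate $\alpha>0$, we construct two zero-mean profiles, one per wall, and a bounded sampled-data state feedback for their common amplitude. For every finite-energy initial velocity tangent to the walls, the closed loop has a unique global solution. The energy $E$ of its deviation from the Poiseuille flow obeys $E(t)\le C(E(0)^{1/2}+E(0)^m)e^{-\alpha t}$, with an explicit $m\ge1$. The earlier single-input theorem for this problem assumed that the closed loop has a solution. We also show that the exponent $1/2$ is optimal when $\alpha$ exceeds the viscous decay rate, and that the two profiles must differ when $\alpha$ exceeds four times that rate. The input acts on the slow modes only through convection: a cubic interaction makes the fluid slip along the walls, and a quadratic one accelerates the decay near equilibrium.
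\end{abstract}

\section{Introduction}

In a viscous incompressible fluid, convection couples motions of different scales. At high Reynolds number it sustains disturbances that viscosity alone would damp. It also allows a forcing of short wavelength to move the large scales of the flow. An actuator that is too poor for the linearized equations may therefore suffice for the nonlinear ones.

The standard test case is the stabilization of a plane Poiseuille flow from the walls, and most designs address its linearization. Backstepping uses both components of the wall velocity \cite{VK}, and its recent Fredholm version assigns an arbitrary decay rate \cite{K26}. Spectral designs with normal velocity alone are given in \cite{Barbu,Munteanu}. These controllers actuate the relevant wavenumbers independently. Moreover, a normal velocity of zero mean has no linear effect on the streamwise mean of the flow, so that viscosity limits the rate. For a fluid at rest, Chowdhury and Ervedoza \cite{CE} passed this limit by means of the quadratic term. Their result is local and open-loop, and their control is a function of space and time.

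Global feedback stabilization at small Reynolds number goes back to \cite{BLK}. At any Reynolds number, Liao, L\"u, Wang and Zhang \cite{LLWZ} recently proved small-time global exact controllability by a normal velocity on any open part of the boundary; see also Huang, Liu, Zhang and Zhuo \cite{HLZZ}. These theorems hold in general domains of dimension two and three. Their controls, although called scalar, are open-loop functions of space and time whose spatial shape depends on the initial state. Semiglobal stabilization by body forces with fixed profiles is studied in \cite{Opt}. The work closest to ours is that of Belhadjoudja, Krsti\'c and Witrant \cite{BKW}, where the inflow through each wall is $F(x)\psi(t)$, with $F$ fixed and of zero mean. They define $\psi$ by the Cardano formula and state that the error energy satisfies $E(t)\le E(0)e^{-\alpha t}$ along any strong solution, for any Reynolds number and any $\alpha$. The existence of such solutions is not addressed there.

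We prove an unconditional theorem with one input $\psi(t)$. For every two-dimensional Poiseuille flow with nonzero pressure gradient and every $\alpha$, we construct two zero-mean wall profiles and a bounded sampled-data feedback for which the closed loop is globally well posed, Lyapunov stable, and globally convergent at the rate $\alpha$. No assumption is made on the Orr-Sommerfeld spectrum. Unlike \cite{BKW}, we allow an overshoot and different profiles on the two walls, and we prove that both changes are necessary for large $\alpha$. We know of no published result giving well-posed stabilization of this flow at an arbitrary rate by one wall-normal input, even locally.

Several of our tools have precedents. Controlling through the quadratic term is the power series method of \cite{CC}; it is used for feedback in \cite{CRX}, and with an oscillating scalar input in \cite{BM}. The mean slip created by an oscillating wall layer is known as steady streaming \cite{Riley,Ilin}. It is used for control in \cite{LLWZ}, where Hardy's inequality absorbs the layer, as it does here. Cubic interactions of two wall harmonics, and the first two depth moments of the resulting stress, appear in \cite{HLZZ}. Separating several tasks by non-resonant frequencies is classical in nonholonomic control \cite{Liu}, and the enstrophy cancellation for parabolic profiles is known from \cite{CEW,DL}. What we add is a way of obtaining all the required effects from one fixed standing pattern, with errors that remain controlled as the state tends to zero. This relies in particular on the fact that the mean force exerted by a standing wave on a shear flow changes sign with the frequency.

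\textbf{Notation.} We set $\Omega:=(\mathbb{R}/L_x\mathbb{Z})\times(0,L_y)$ and $\mathbf{e}_1:=(1,0)^\top$. The norm of $L^2(\Omega)$ is $\|\cdot\|$, and $d$ is the distance to the walls. The space $H$ consists of the divergence-free $L^2$ fields with zero normal trace, $\mathbb{P}$ is the orthogonal projection onto $H$, and $\cV:=H\cap H_0^1$. We write $\nabla^\perp\Psi:=(\Psi_y,-\Psi_x)^\top$ and $\curl(u,v)^\top:=u_y-v_x$. On a given time interval, $\|\cdot\|_4$ is the space-time $L^4$ norm, $\|\cdot\|_*$ is the norm of $L^2_t\cV'$, and $\|\br\|_\cE^2:=\sup_t\|\br\|^2+\int\|\nabla\br\|^2dt$.

\section{Problem statement and main result}

\subsection{Problem statement}

The velocity $\mathbf{W}=(U,V)^\top$ and the pressure $P$ satisfy
\begin{equation}\label{NS}
\mathbf{W}_t-\frac1R\Delta\mathbf{W}+(\mathbf{W}\cdot\nabla)\mathbf{W}+\nabla P=0,\qquad\nabla\cdot\mathbf{W}=0,
\end{equation}
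for $0<y<L_y$. Here $R>0$ is the Reynolds number, and $\mathbf{W}$ and $P+ax$ are $L_x$-periodic in $x$ for a given $a>0$. At the walls,
\begin{equation}\label{BC}
U(x,0,t)=U(x,L_y,t)=0,\qquad V(x,0,t)=F_0(x)\psi(t),\qquad V(x,L_y,t)=-F_1(x)\psi(t),
\end{equation}
where the profiles $F_0,F_1$ are periodic and have zero mean. The actuation of \cite{BKW} is the case $F_0=F_1$. We define
\[
\bar U(y):=\frac{Ra}{2}y(L_y-y),\qquad\bw=(u,v)^\top:=\mathbf{W}-\bar U\mathbf{e}_1,\qquad E:=\frac12\|\bw\|^2,\qquad\alpha_*:=\frac{2\pi^2}{RL_y^2}.
\]
Without control, the energy of the slowest $x$-independent perturbation decays at the viscous rate $\alpha_*$.

A \emph{solution} is a divergence-free $\bw$ in the energy class $C_tL^2\cap L^2_tH^1$, locally in time, for which \eqref{BC} holds and \eqref{NS} holds when tested against $\cV$. We use the classical two-dimensional theory \cite{Temam}, applied after subtracting a smooth lifting of the boundary values. If $F_0,F_1,\psi$ are smooth, $\psi(0)=0$ and $\bw(0)\in H$, then there is a unique global solution, and it is smooth on $\overline\Omega\times(0,\infty)$. If $\psi=0$, then $\|\nabla\bw(t+1)\|$ is bounded in terms of $\|\bw(t)\|$.

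A \emph{sampled-data feedback} assigns to each $\xi\in H$ a duration $T(\xi)$, taken from a finite set of positive numbers, and a signal $\mathcal{K}[\xi]\in C_c^\infty(0,T(\xi))$. The loop is closed by
\begin{equation}\label{FB}
t_0:=0,\qquad t_{n+1}:=t_n+T(\bw(t_n)),\qquad\psi(t):=\mathcal{K}[\bw(t_n)](t-t_n)\quad\text{for }t\in[t_n,t_{n+1}].
\end{equation}
Since $\psi(t_n)=0$, each sample $\bw(t_n)$ belongs to $H$.

\subsection{Main result}

\begin{theorem}\label{main}
Let $R,a,L_x,L_y,\alpha>0$ and $m:=\max\{1,\alpha/\alpha_*\}$. There exist zero-mean trigonometric polynomials $F_0,F_1$, a sampled-data feedback, and a constant $C$, all depending only on these parameters, with the following property. For every $\bw(0)\in H$, the closed loop \eqref{NS}-\eqref{FB} has a unique global solution. This solution is smooth for $t>0$, and for all $t\ge0$ we have $|\psi(t)|\le C$ and
\begin{equation}\label{decay}
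E(t)+\psi(t)^2\le C\big(E(0)^{1/2}+E(0)^m\big)e^{-\alpha t}.
\end{equation}
\end{theorem}

For large $\alpha$, neither the square root in \eqref{decay} nor the second profile can be dispensed with.

\begin{theorem}\label{sharp}
Consider \eqref{NS}-\eqref{BC}, and let $\epsilon\ne0$.
\begin{itemize}
\item[(i)] Let $\alpha>\alpha_*$, and let the zero-mean profiles and the input be arbitrary. If a solution with $\bw(0)=\epsilon\sin(\pi y/L_y)\mathbf{e}_1$ satisfies $E(t)\le Me^{-\alpha t}$ for all $t\geq0$, then
\[
M\ge c_\alpha E(0)^{1/2},\qquad c_\alpha:=\frac{L_y}{\pi}\Big(\alpha-\frac{\alpha_*}{2}\Big)\sqrt{L_xL_y}.
\]
\item[(ii)] Let $\alpha>4\alpha_*$, and let $F_0=F_1$ be smooth. There is $E_*>0$, independent of $\epsilon$, such that no solution with a smooth input and $\bw(0)=\epsilon\sin(2\pi y/L_y)\mathbf{e}_1$ satisfies both $\sup_tE(t)\le E_*$ and $E(t)=O(e^{-\alpha t})$.
\end{itemize}
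\end{theorem}

\begin{remark}
Take $M=E(0)<c_\alpha^2$ in (i). From this smooth initial state, no global solution satisfies $E(t)\le E(0)e^{-\alpha t}$, whatever the control law. Thus, for $\alpha>\alpha_*$, the conditional statement \cite[Theorem 1]{BKW} cannot be completed by a global existence theorem, and \eqref{decay} has the best possible dependence on small $E(0)$. We do not claim that $m$ is optimal.
\end{remark}

\begin{remark}
The feedback has three regimes. It lets very large states decay freely. It brings moderate states close to equilibrium by a rapidly oscillating input, whose effect is a slip along the walls. Near equilibrium it uses slower inputs, for which this slip cancels. It needs the whole velocity field at the sampling times, but not the pressure, and it is discontinuous in the state. The profiles contain large wavenumbers, which we do not quantify. The fluid at rest, $a=0$, is not covered, because the proof uses $\bar U'(0)\neq0$.
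\end{remark}

\section{Proof of the Main Result}

\subsection{Error dynamics}

We measure lengths in units of $\ell_0:=L_x/2\pi$, time in units of $R\ell_0^2$, and velocities in units of $1/(R\ell_0)$. This preserves $\alpha/\alpha_*$ and the sign of $a$. We may thus assume $R=1$ and $L_x=2\pi$, and we write $h:=L_y$ and $S:=\bar U'(0)>0$. The error satisfies $\cN(\bw)=0$ in $\cV'$, where
\[
\cN(\bw):=\cS\bw+\nabla\cdot(\bw\otimes\bw),\qquad\cS:=\partial_t-\Delta+\cL,\qquad\cL\bw:=\bar U\bw_x+\bar U'v\,\mathbf{e}_1 .
\]
Gradients of periodic functions vanish in $\cV'$. The equation is invariant under the reflection $(y,u,v)\mapsto(h-y,u,-v)$.

The operator $A:=\mathbb{P}(\Delta-\cL)$, with domain $H^2\cap\cV$, is a lower-order perturbation of the Stokes operator. It has compact resolvent, generates an analytic semigroup on $H$, and preserves each Fourier mode in $x$. Hence, for all $\Lambda>0$ outside a discrete set, there is an invariant splitting $H=H_s\oplus H_f$ such that, for some $c>0$,
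\begin{equation}\label{dich}
\|e^{-tA}|_{H_s}\|\le Ce^{(\Lambda-c)t},\qquad\|e^{tA}|_{H_f}\|\le Ce^{-(\Lambda+c)t},\qquad t\ge0 .
\end{equation}
The slow space $H_s$ is finite-dimensional and corresponds to the eigenvalues with real part above $-\Lambda$.

Fix such a $\Lambda>\alpha$ and an integer $k_*\geq1$ with $k_*^2\ge\Lambda+\max|\bar U'|$. Let $\Pi$ be the projection onto the wavenumbers of modulus at most $k_*$. The energy identity gives $\|e^{tA}(I-\Pi)\|\le e^{-\Lambda t}$, so the slow spaces of $A$ and $A^*$ lie in $\Pi H$. Small states will be measured by
\[
\rho(\xi):=\max\big\{\|\Pi\xi\|^{1/2},\ \|(I-\Pi)\xi\|\big\}.
\]

\subsection{$L^2$ energy estimates}

For $\br\in C([0,T];H)\cap L^2(0,T;\cV)$ we have the Ladyzhenskaya inequality $\|\br\|_4\le C\|\br\|_\cE$, the Hardy inequality $\|\br/d\|\le C\|\nabla\br\|$, and the linear estimate
\begin{equation}\label{lin}
\|\br\|_\cE\le C_T\big(\|\br(0)\|+\|\cS\br\|_*\big).
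\end{equation}
If $\bz=\bz'+\bz''$, the first two inequalities give
\begin{equation}\label{prod}
\|\bz\otimes\br\|_{L^2_tL^2}\le C\big(\|\bz'\|_4+\sup d|\bz''|\big)\|\br\|_\cE .
\end{equation}

\begin{lemma}\label{stab}
There is $c_0>0$ with the following property. Let $\bw$ be a solution on $[0,T]$, and let $\bz=\bz'+\bz''$ be a divergence-free field in the energy class with the same boundary values. If $\sup d|\bz''|\le c_0$, then
\[
\|\bw-\bz\|_\cE\le C\big(\|\bw(0)-\bz(0)\|+\|\cN(\bz)\|_*\big),
\]
where $C$ depends only on $a,h,T$ and an upper bound for $\|\bz'\|_4$.
\end{lemma}

\begin{proof}
The difference $\br:=\bw-\bz$ vanishes on the walls and solves
\begin{equation}\label{req}
\cS\br=-\cN(\bz)-\nabla\cdot(\bz\otimes\br+\br\otimes\bz+\br\otimes\br).
\end{equation}
We test with $\br$. The operator $\cL$ contributes $O(\|\br\|^2)$. The tensor terms reduce to $\int\bz\cdot(\br\cdot\nabla)\br$, whose modulus is at most
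$C\|\bz'\|_{L^4(\Omega)}\|\br\|^{1/2}\|\nabla\br\|^{3/2}+Cc_0\|\nabla\br\|^2$.
For small $c_0$, Young's inequality gives
\[
\tfrac{d}{dt}\|\br\|^2+\|\nabla\br\|^2\le C\big(1+\|\bz'\|_{L^4(\Omega)}^4\big)\|\br\|^2+C\|\cN(\bz)\|_{\cV'}^2 ,
\]
and Gronwall's lemma concludes.
\end{proof}

When $\psi=0$, the field $\mathbf{W}$ solves the no-slip equations with the force $a\mathbf{e}_1$. Its energy identity, the Poincar\'e inequality and the smoothing property give a constant $M$ such that
\begin{equation}\label{absorb}
\|\bw(t)\|\le\|\bw(0)\|e^{-\alpha_*t/2}+M\ \ (t\geq0),\qquad\|\nabla\bw(t)\|\le M\ \ \Big(t\ge1+\frac{2}{\alpha_*}\log^+\|\bw(0)\|\Big).
\end{equation}

We also need a lifting of tangential boundary values. Fix a smooth $\chi$, supported in $[0,h/2)$ and equal to $1$ near $0$. For $g=(g_0(x),g_1(x))$ and $0<\ell\le1$, set
\[
\cB_\ell g:=\nabla^\perp\big[g_0\,y\,\chi(y/\ell)-g_1\,(h-y)\,\chi((h-y)/\ell)\big].
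\]
This field equals $g_0\mathbf{e}_1$ at the bottom and $g_1\mathbf{e}_1$ at the top. By direct computation and Hardy's inequality,
\begin{equation}\label{lift}
\|\cB_\ell g\|_{L^\infty}+\ell^{-1/2}\|\cB_\ell g\|+\ell^{1/2}\|\nabla\cB_\ell g\|+\ell^{-3/2}\|\cB_\ell g\|_{\cV'}\le C\|g\|_{C^2}.
\end{equation}

\subsection{The wall layer equation}\label{cell}

Near the bottom wall, a stream function oscillating at a large wavenumber $k$ is described in the variables $(X,Y,\tau)=(kx,ky,k^2t)$ by the operator
\[
\cM:=(\partial_\tau-\Delta_*)\Delta_*,\qquad\Delta_*:=\partial_X^2+\partial_Y^2 .
\]
We denote the $\tau$-mean by $\langle\cdot\rangle$. A \emph{layer function} is a finite linear combination of terms $Y^je^{-\varsigma Y}e^{i(\kappa X+\sigma\tau)}$, with $j\ge0$ an integer, $\re\varsigma>0$, and $\kappa,\sigma$ real. Its coefficients may depend smoothly on $(x,t)$. On the mode $(\kappa,\sigma)$, the characteristic roots of $\cM$ are $\pm\kappa$ and $\pm r$, where $r:=\sqrt{\kappa^2+i\sigma}$ and $\re r\geq|\kappa|$. Hence, for a layer function $f$, the equation $\cM\phi=f$ has a unique layer solution once we prescribe at $Y=0$
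\begin{itemize}
\item both $\phi$ and $\phi_Y$, on the modes with $\kappa\ne0$;
\item only $\phi_Y$, on the modes with $\kappa=0$ and $\sigma\neq0$;
\item nothing, on the mode $\kappa=\sigma=0$.
\end{itemize}
For $\kappa>0$, the homogeneous solution with $\phi(0)=1$ and $\phi_Y(0)=0$ is
\begin{equation}\label{phi}
\phi_{\kappa,\sigma}(Y)=\frac{re^{-\kappa Y}-\kappa e^{-rY}}{r-\kappa},\qquad\phi_{\kappa,0}(Y)=(1+\kappa Y)e^{-\kappa Y}.
\end{equation}
It is holomorphic in $(\kappa,\sigma)$ near $(0,\infty)\times\mathbb{R}$, with locally uniform exponential decay in $Y$. As $\sigma\to\pm\infty$, this function and its derivatives $\partial_Y$, $\partial_\kappa$, $\partial_\kappa\partial_Y$ converge for $Y>0$ to those of $e^{-\kappa Y}$, and are dominated by $C(1+Y)e^{-\kappa Y}$.

The next lemma is what allows different frequencies of one input to do different tasks.

\begin{lemma}\label{mux}
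Let $\beta:\mathbb{R}\to\mathbb{R}$ be real-analytic, with $\beta(0)\ne0$ and $\beta(+\infty)=0$. Let $\sigma_l\ge0$ be finitely many distinct numbers. If $\sum_la_l\beta(\sigma_ls)=0$ along a sequence of nonzero $s$ tending to $0$, then all the $a_l$ vanish.
\end{lemma}

\begin{proof}
The sum vanishes identically. Since $\beta$ is not a polynomial, $\beta^{(j)}(0)\neq0$ for infinitely many $j$, and $\sum_la_l\sigma_l^j=0$ for these $j$. Letting $j\to\infty$ eliminates the coefficients with $\sigma_l>0$, from the largest $\sigma_l$ down. The remaining coefficient, if any, vanishes because $\beta(0)\ne0$.
\end{proof}

\subsection{Quadratic contribution of convection}\label{quad}

We first construct a profile $F^\flat$, acting on the bottom wall only, for use near equilibrium.

\subsubsection{\underline{Slow adjoint solutions}}
Let $\cZ$ be the finite-dimensional real space of the fields $\bq(t)=e^{-tA^*}\bq(0)$, with $\bq(0)$ in the slow space of $A^*$. They are smooth, analytic in $t$, and $O(e^{\Lambda t})$ together with their derivatives. Write $\bq=\nabla^\perp\Phi$ with $\Phi=\Phi_y=0$ at $y=0$. We decompose
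$\cZ=\cZ_0\oplus\cZ_1\oplus\cZ_{\rm m}$
as follows. The space $\cZ_{\rm m}$ consists of the $x$-independent elements. Among the elements of zero $x$-mean, $\cZ_1$ is the subspace where $\Phi_{yy}(x,0,t)\equiv0$, and $\cZ_0$ is any complement. Set
\[
j_\bq:=\Phi_{yy}|_{y=0}\quad\text{on }\cZ_0\text{ and }\cZ_{\rm m},\qquad j_\bq:=\Phi_{yyy}|_{y=0}\quad\text{on }\cZ_1 .
\]

The map $\bq\mapsto j_\bq$ is injective on each of the three spaces. On $\cZ_0$ this holds by definition. The space $\cZ_{\rm m}$ is spanned by fields $e^{(n\pi/h)^2t}\sin(n\pi y/h)\mathbf{e}_1$, whose images are independent exponentials. On $\cZ_1$, the kernel is invariant under $\partial_t$ and $\partial_x$. If it were nontrivial, its complexification would contain a joint eigenvector. The $y$-profile of its stream function would solve the adjoint Orr-Sommerfeld equation, a regular fourth-order ODE, with zero Cauchy data. This is impossible.

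Let $\cT$ be the space of real zero-mean trigonometric polynomials of degree at most $k_*$, with the $L^2$ inner product and the orthogonal projection $\Pi_\cT$. For $\bq=\bq_0+\bq_1+\bq_{\rm m}$, define
\[
J_\bq(t):=\big(\partial_xj_{\bq_0},\ \partial_xj_{\bq_1},\ j_{\bq_{\rm m}}\big)(t)\in\cT\times\cT\times\mathbb{R}.
\]
By injectivity and analyticity in time,
\begin{equation}\label{obs}
J_\bq=0\text{ on }(1,2)\quad\Longrightarrow\quad\bq=0 .
\end{equation}

\subsubsection{\underline{Three response functions}}
Let $G_\kappa:=\re(e^{i\tau}\phi_{\kappa,s})$, and let a dot denote $\partial_\kappa$. With $G$ and $\dot G$ evaluated at $\kappa=1$, define for $n=0,1$
\begin{equation}\label{beta}
\beta_n(s):=\int_0^\infty\Big\langle\frac{Y^{n+1}}{2(n+1)!}\big(G_Y^2-G^2\big)-\frac{Y^n}{4}\big(G\dot G_Y-G_Y(G+\dot G)\big)\Big\rangle dY .
\end{equation}
Next let $D:=\partial_Y^2-1$ and $\phi:=\phi_{1,s}$. Let $\eta$ be the decaying solution of
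\begin{equation}\label{eta}
(is-D)D\eta=-YD\phi,\qquad\eta(0)=\eta'(0)=0,
\end{equation}
and define $\gamma(s):=\re\int_0^\infty\overline{\phi'}\,\eta\,dY$.

\begin{lemma}\label{resp}
The functions $\beta_0,\beta_1$ satisfy the hypotheses of Lemma \ref{mux}. Moreover, $\gamma(s)>0$ for small $s>0$, and $\gamma(s)<0$ for large $s$.
\end{lemma}

\begin{proof}
Analyticity of $\beta_n$ follows from \eqref{phi}. Both quadratic expressions in \eqref{beta} vanish for $G_\kappa=e^{-\kappa Y}\cos\tau$, so $\beta_n(+\infty)=0$ by dominated convergence. At $s=0$ they equal $-(1+2Y)e^{-2Y}\cos^2\tau$ and $-Ye^{-2Y}\cos^2\tau$, respectively. This gives $\beta_0(0)=-5/32$ and $\beta_1(0)=-3/32$.

By the Lax-Milgram lemma, $(is-D)D:H_0^2(0,\infty)\to H^{-2}(0,\infty)$ is invertible for every real $s$. Hence $\gamma$ is continuous. At $s=0$ we have $\phi'=-Ye^{-Y}$ and $\eta=-(Y^3+3Y^2)e^{-Y}/12$, so that $\gamma(0)=5/32$.

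For $s>0$, put $r=\sqrt{1+is}$. Then $\phi'=\frac{r}{r-1}(e^{-rY}-e^{-Y})$ and $D\phi=-(r+1)e^{-rY}$. The boundary conditions in \eqref{eta} imply $\int e^{-Y}D\eta=0$, and we find
\[
D\eta=\frac{r+1}{4r^2}\Big(rY^2+Y-\frac{3r+1}{(r+1)^2}\Big)e^{-rY}.
\]
We integrate by parts, using $D(Ye^{-Y})=-2e^{-Y}$ and $De^{-\bar rY}=(\bar r^2-1)e^{-\bar rY}$. As $s\to\infty$,
\[
\int_0^\infty\eta e^{-Y}dY=-\frac{5r+1}{8r^2(r+1)^3},\qquad\int_0^\infty\eta e^{-\bar rY}dY=\frac{1}{\bar r^2-1}\int_0^\infty e^{-\bar rY}D\eta\,dY=O(|r|^{-5}).
\]
Therefore $\gamma(s)=\re\frac{5}{8r^4}+O(|r|^{-5})=-\frac{5}{8s^2}+O(s^{-5/2})$.
\end{proof}

\subsubsection{\underline{Effect of an oscillating input}}
Take finitely many distinct positive integers $\kappa_j$ and real trigonometric polynomials $f_j$. For a large integer $k$, set
\[
\theta(x):=\sum_jf_j(x)\cos(\kappa_jkx),\qquad F^\flat:=-\theta' .
\]
Then $\Pi F^\flat=0$. For $\varphi\in C_c^\infty(1,2)$, let $\bw[\varphi]$ solve $\cS\bw=0$ with zero initial value, boundary value $(0,F^\flat\varphi)^\top$ at the bottom, and zero at the top. Since $\Pi\bw[\varphi]=0$, we have $\|\bw[\varphi](t)\|=O(e^{-\Lambda t})$. We can thus define a quadratic map $Q$, with values in the dual $\cZ^*$, by
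\[
Q(\varphi)\bq:=\int_0^\infty\!\!\int_\Omega\bw[\varphi]\otimes\bw[\varphi]:\nabla\bq=\int_0^\infty\!\!\int_\Omega\big[(u^2-v^2)\Phi_{xy}+uv(\Phi_{yy}-\Phi_{xx})\big],
\]
where $(u,v)^\top=\bw[\varphi]$. We normalize it as $Q_k(\varphi)\bq:=Q(\varphi)(\bq_0+k\bq_1+k\bq_{\rm m})$.

\begin{lemma}\label{limit}
Let $\varphi=c(t)\cos(\sigma k^2t)$, with $c\in C_c^\infty(1,2)$ and $\sigma>0$. As $k\to\infty$, we have $Q_k(\varphi)\bq\to\int c(t)^2\,\Gamma(\sigma)\cdot J_\bq(t)\,dt$, where
\[
\Gamma(\sigma):=\sum_j\Big(\beta_0\big(\tfrac{\sigma}{\kappa_j^2}\big)\Pi_\cT f_j^2,\ \ \frac{1}{\kappa_j}\beta_1\big(\tfrac{\sigma}{\kappa_j^2}\big)\Pi_\cT f_j^2,\ \ \frac{S}{2\kappa_j}\gamma\big(\tfrac{\sigma}{\kappa_j^2}\big)\int_0^{2\pi}f_j^2dx\Big).
\]
For two such inputs whose amplitudes $c$ have disjoint supports, the cross term of $Q_k$ tends to zero.
\end{lemma}

\begin{proof}
\emph{Expansion of the response.} The stream function of $\bw[\varphi]$ is $\sum_p\hat\theta_p\Xi_p(y,t)e^{ipx}$, with $\Xi_{-p}=\overline{\Xi_p}$. The number of terms is bounded, and each positive $p$ is of the form $\kappa_jk+O(1)$. In the variable $Z:=py$, with $D=\partial_Z^2-1$, the Orr-Sommerfeld equation reads
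\[
\big(p^{-2}\partial_t-D+iSp^{-2}Z\big)D\Xi_p=iap^{-3}\big(\tfrac12Z^2D-1\big)\Xi_p .
\]
Let $s:=\sigma k^2/p^2$, and take $\phi,\eta$ as in \eqref{eta}, now as functions of $Z$. Let $\tilde\phi$ be the decaying solution of $(is-D)D\tilde\phi=-D\phi$ with $\tilde\phi(0)=\tilde\phi'(0)=0$. The function
\begin{equation}\label{Xi}
\re\big[e^{i\sigma k^2t}(c\phi+p^{-2}c'\tilde\phi)\big]+iSp^{-2}c\,\re\big[e^{i\sigma k^2t}\eta\big],
\end{equation}
multiplied by $\chi(y)$, has the boundary values of $\Xi_p$. It solves the displayed equation up to $O(p^{-3}e^{-Z/2})$. The unscaled vorticity equation is $p^4$ times the displayed one, so its residual is $O(p^{1/2})$ in $L^2$.

On the mode $p$, the velocity error $\br$ satisfies $\|\nabla\br\|\ge p\|\br\|$, and its stream function has norm at most $\|\br\|/p$. The energy identity gives
$\frac{d}{dt}\|\br\|+(p^2-C)\|\br\|\le Cp^{-1/2}\mathbf{1}_{(1,2)}(t)$,
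whence $\|\br(t)\|\le Ck^{-5/2}e^{-\Lambda t}$. The approximate velocity is $O(k^{1/2})$ in $L^2$ and vanishes outside the support of $c$. Substituting it for $\bw[\varphi]$ therefore changes $Q$, and its cross terms, by $O(k^{-2})$. This proves the last assertion. From now on we work with \eqref{Xi}, the effect of $\chi$ being exponentially small.

\emph{The component in $\cZ_{\rm m}$.} Here the integrand is $uv\,\Phi_{yy}$, and
\[
\int_0^{2\pi}uv\,dx=-2\pi\sum_pp\,|\hat\theta_p|^2\im\big(\overline{\Xi_p}\,\partial_y\Xi_p\big)=O(e^{-ky/2}).
\]
We may thus replace $\Phi_{yy}$ by $j_\bq$, with an error $O(k^{-2})$. Since $\im\Xi_p=0$ at the wall, an integration by parts gives, for $p>0$,
\[
-p\int_0^\infty\im\big(\overline{\Xi_p}\,\partial_y\Xi_p\big)dy=2p\int_0^\infty\partial_Z(\re\Xi_p)\,\im\Xi_p\,dZ .
\]
The mean of this expression over the fast oscillation is $Sp^{-1}c^2\gamma(s)+O(p^{-3})$. Its oscillating part contributes $o(k^{-1})$, by the Riemann-Lebesgue lemma. The sum of $2\pi|\hat\theta_p|^2$ over the $p$ near $\pm\kappa_jk$ is $\frac12\int f_j^2$. This gives the third component of $\Gamma$.

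\emph{The components in $\cZ_n$, $n=0,1$.} Use $(X,Y)=(kx,ky)$, and now write $G_\kappa=\re(e^{i\sigma k^2t}\phi_{\kappa,\sigma}(Y))$. By \eqref{Xi}, $\Xi_p=cG_{p/k}+O(k^{-2})$. Here and below, the remainders and their derivatives in $X,Y$ decay exponentially in $Y$. Since $\Phi$ and the $f_j$ have bounded degree in $x$, only $X$-means contribute to $Q$ for large $k$. In particular, different $j$ do not interact, and we drop the index. Expanding $G_{p/k}$ at $\kappa$, we find the stream function
\[
c\big[fG\cos\kappa X+k^{-1}f'\dot G\sin\kappa X\big]+O(k^{-2}).
\]
The $X$-means of $u^2-v^2$ and $uv$ are therefore, respectively,
\[
\tfrac12k^2c^2f^2\big(G_Y^2-\kappa^2G^2\big)+O(k),\qquad\tfrac12kc^2ff'\big(\kappa G\dot G_Y-G_Y(G+\kappa\dot G)\big)+O(1).
\]
On $\cZ_n$ we have
\[
\Phi_{xy}=\frac{y^{n+1}}{(n+1)!}\,\partial_xj_\bq+O(y^{n+2}),\qquad\Phi_{yy}-\Phi_{xx}=y^nj_\bq+O(y^{n+1}).
\]
All the remainders thus contribute $O(k^{-n-1})$ to $Q$. In the main terms we use $\int ff'j_\bq\,dx=-\frac12\int f^2\partial_xj_\bq\,dx$, average over the fast oscillation, and rescale $Y$ by $\kappa$. We obtain
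$k^nQ(\varphi)\bq\to\kappa^{-n}\beta_n(\sigma/\kappa^2)\iint c^2f^2\partial_xj_\bq\,dx\,dt$,
as claimed.
\end{proof}

\subsubsection{\underline{Choice of the profile}}
A family of vectors \emph{positively spans} a finite-dimensional space if its nonnegative combinations fill the space. Equivalently, no nonzero linear form is nonnegative on the whole family. For finite families, this property survives small perturbations.

\begin{lemma}\label{zero}
One can choose $F^\flat$ and a finite-dimensional space $\mathcal{U}\subset C_c^\infty(1,2)$ such that $Q:\mathcal{U}\to\cZ^*$ has a zero $\varphi_*$ at which its differential is onto.
\end{lemma}

\begin{proof}
By Lemma \ref{resp}, we can choose two groups of $4\dim\cT$ distinct frequencies $\sigma_l>0$, with $\gamma(\sigma_l)>0$ in the first group and $\gamma(\sigma_l)<0$ in the second. The vectors
\[
\big(\beta_0(\sigma_l/\kappa^2),\ \kappa^{-1}\beta_1(\sigma_l/\kappa^2)\big)_l\,,\qquad\kappa=2,3,\dots,
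\]
span $\mathbb{R}^{16\dim\cT}$. Indeed, if $\sum_l[a_l\beta_0(\sigma_ls^2)+b_ls\beta_1(\sigma_ls^2)]$ vanishes at all $s=1/\kappa$, it vanishes identically. So do its even and odd parts, and Lemma \ref{mux} gives $a_l=b_l=0$.

Consequently, there are finitely many $\kappa_j\ge2$ and $\tilde f_j\in\cT$ such that, with $\tilde f_j$ in place of $\Pi_\cT f_j^2$, the first two components of the $\Gamma(\sigma_l)$ take any prescribed values. Within each group, we let these values run through a basis of $\cT\times\cT$ and its negative. Take $f_j:=b+\tilde f_j/(2b)$ with $b$ large. Then $\Pi_\cT f_j^2=\tilde f_j+O(b^{-2})$, so each group still positively spans $\cT\times\cT$.

We add one more term, with $\kappa_0=1$ and $f_0$ a large constant. It does not change the first two components, and it gives the third component of $\Gamma(\sigma_l)$ the sign of $\gamma(\sigma_l)$. Positive combinations within the two groups now produce $(0,0,1)$ and $(0,0,-1)$. Hence the $\Gamma(\sigma_l)$ positively span $\cT\times\cT\times\mathbb{R}$.

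If $\Gamma(\sigma_l)\cdot J_\bq(t)\ge0$ for all $l$ and all $t\in(1,2)$, it follows that $J_\bq=0$ there, and $\bq=0$ by \eqref{obs}. Thus the forms $\bq\mapsto\Gamma(\sigma_l)\cdot J_\bq(t)$ positively span $\cZ^*$. Finitely many of them, indexed by $(l_i,s_i)$ with $s_i\in(1,2)$, already do so, and we may take the times $s_i$ distinct. Choose $c_i\in C_c^\infty(1,2)$ with $\int c_i^2=1$ and with disjoint supports close to the $s_i$. The forms $\ell_i(\bq):=\int c_i^2\,\Gamma(\sigma_{l_i})\cdot J_\bq\,dt$ still positively span $\cZ^*$.

Let $\mathcal{U}$ be spanned by $\varphi_i:=c_i(t)\cos(\sigma_{l_i}k^2t)$. By Lemma \ref{limit}, the quadratic maps $(x_i)\mapsto Q_k(\sum x_i\varphi_i)$ converge coefficientwise to $\sum x_i^2\ell_i$. Since $-\sum\ell_i$ is a nonnegative combination of the $\ell_i$, the limit map has a zero with all $x_i>0$, and its differential there is onto. By the implicit function theorem, such a zero persists for large $k$. We fix such a $k$. Finally, $Q$ and $Q_k$ differ by an isomorphism of $\cZ^*$.
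\end{proof}

\subsubsection{\underline{Contraction to second order}}
Let $\xi_1\in(I-\Pi)H$ and $\xi_2\in\Pi H$ have norm at most $1$. For $\varphi\in\mathcal{U}$, define
\begin{equation}\label{w12}
\bw_1:=e^{tA}\xi_1+\bw[\varphi],\qquad\cS\bw_2=-\nabla\cdot(\bw_1\otimes\bw_1),\qquad\bw_2(0)=\xi_2,
\end{equation}
with $\bw_2=0$ on the walls. Note that $\Pi\bw_1=0$.

\begin{lemma}\label{second}
There are $T_1>2$ and a choice of $\varphi=\varphi(\xi_1,\xi_2)$ in a bounded subset of $\mathcal{U}$ such that $\|\bw_1(T_1)\|$ and $\|\bw_2(T_1)\|$ are at most $\frac12e^{-\alpha T_1}$.
\end{lemma}

\begin{proof}
We require that
\begin{equation}\label{moment}
\int_\Omega\xi_2\cdot\bq(0)+\int_0^\infty\!\!\int_\Omega\bw_1\otimes\bw_1:\nabla\bq=0\qquad\text{for all }\bq\in\cZ.
\end{equation}
This equation has the form $Q(\varphi)+L_1\varphi+L_0=0$, where the linear map $L_1$ and the vector $L_0$ are bounded uniformly in $(\xi_1,\xi_2)$. With $\varphi=b\tilde\varphi$, it becomes $Q(\tilde\varphi)+b^{-1}L_1\tilde\varphi+b^{-2}L_0=0$. For one fixed large $b$, the implicit function theorem gives a solution near $\varphi_*$.

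With this choice, $\|\bw_1(t)\|\le Ce^{-\Lambda t}$ uniformly in $(\xi_1,\xi_2)$. By \eqref{lin}, we have $\|\bw_1\|_4\le Ce^{-\Lambda n}$ on $[n,n+1]$, and then
$\|\bw_2(n+1)-e^A\bw_2(n)\|\le Ce^{-2\Lambda n}$.
By \eqref{dich}, the component of $\bw_2(n)$ in $H_f$ is $O(e^{-\Lambda n})$. For the component in $H_s$, duality and \eqref{moment} give
\[
\Big|\int_\Omega\bw_2(n)\cdot\bq(n)\Big|=\Big|\int_n^\infty\!\!\int_\Omega\bw_1\otimes\bw_1:\nabla\bq\Big|\le C\|\bq(n)\|\int_n^\infty e^{-2\Lambda t}e^{\Lambda(t-n)}dt .
\]
As $\bq(n)$ ranges over the slow space of $A^*$, this component is $O(e^{-2\Lambda n})$. Since $\Lambda>\alpha$, a large integer $T_1$ has the required property.
\end{proof}

\subsection{Cubic contribution of convection}

We now add profiles of much shorter wavelength, which serve far from equilibrium. Let $\theta_0,\theta_1$ be real trigonometric polynomials in $(x,X)$ with zero $X$-mean. For a large integer $K$, set
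\[
\lambda:=K^{-1/3},\qquad F_i^K(x):=-\lambda\frac{d}{dx}\big[\theta_i(x,Kx)\big],\qquad(X,Y,\tau)=(Kx,Ky,K^2t).
\]

\subsubsection{\underline{The effective slip}}
Let $\varphi(t,\tau)$ be a real trigonometric polynomial in $\tau$. For each wall $i$, treating $(x,t)$ as parameters, define layer functions $\phi_1,\phi_2$ by
\begin{equation}\label{p12}
\cM\phi_1=0,\qquad\cM\phi_2=-\{\phi_1,\Delta_*\phi_1\},\qquad\{f,g\}:=f_Yg_X-f_Xg_Y,
\end{equation}
with $\phi_1=\theta_i\varphi$ and $\phi_2=\partial_Y\phi_1=\partial_Y\phi_2=0$ at $Y=0$. Write $(u_n,v_n):=(\partial_Y\phi_n,-\partial_X\phi_n)$.

All these boundary conditions can be imposed because no mode with $\kappa=0$ occurs. Indeed, the coefficient of $e^{i\kappa X}$ in $\phi_1$ is that of $\theta_i$ times a real function which is even in $\kappa$. Hence $u_1v_1$ has zero $X$-mean. The $X$-mean of $\{\phi_1,\Delta_*\phi_1\}$ is $\partial_Y^2$ of that of $u_1v_1$, so it vanishes too. We define the \emph{slip} $g=(g_0,g_1)$ by
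\begin{equation}\label{slip}
g_i(x,t):=\frac1{2\pi}\int_0^\infty\!\!\int_0^{2\pi}\langle u_1v_2+u_2v_1\rangle\,dX\,dY .
\end{equation}

Fix $T>0$ and a compact interval $\mathcal{I}\subset(0,T)$. We call a family of real pairs $\varphi(t,\tau)$, $\bz(x,y,t,\tau)=(z^1,z^2)^\top$ \emph{admissible} if:
\begin{itemize}
\item both are trigonometric polynomials of bounded degree in $\tau$, and $\bz$ is divergence-free;
\item $\varphi$ and $\bz-\langle\bz\rangle$ are smooth and vanish for $t\notin\mathcal{I}$;
\item for $t\in\mathcal{I}$, the family is bounded in $C^j$ for every $j$.
\end{itemize}
In the flow equations, these functions are evaluated at $\tau=K^2t$.

\begin{lemma}\label{layer}
For each pair in an admissible family there is a smooth divergence-free field $\bb=\bb'+\bb''$, vanishing for $t\notin\mathcal{I}$, with the following properties.
\begin{itemize}
\item[(a)] On the wall $i$, the inward normal component of $\bb$ is $F_i^K\varphi$, and the tangential component of $\bz+\bb$ is $\langle z^1\rangle-g_i$.
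\item[(b)] Let $\bff:=\cN(\bz+\bb)-\cN(\bz)$. With $C$ independent of $K$ and of the pair,
\[
|\bb'|+d|\bb''|\le C\lambda,\qquad|\bb''|\le CK\lambda,\qquad\|\bff\|_*\le CK^{-1/6}.
\]
\item[(c)] Suppose that the pairs do not depend on $\tau$, and let $0<\epsilon\le1$. For the pair $(\epsilon\varphi,\epsilon\bz)$, the bounds in (b) hold with an extra factor $\epsilon$. Moreover, for $K$ large, $\|\Pi\bff\|_*\le C\epsilon^2K^{-1/6}$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{The layer.} We treat the bottom wall; the top wall follows by reflection. Define $\phi_3,\phi_4$ by
\begin{align*}
\cM\phi_3&=-\{\phi_1,\Delta_*\phi_2\}-\{\phi_2,\Delta_*\phi_1\},\\
\cM\phi_4&=-\sum_{n=1}^3\{\phi_n,\Delta_*\phi_{4-n}\}-2\partial_x\partial_X(\partial_\tau-2\Delta_*)\phi_1-\big(z^1|_{y=0}\,\partial_X+z^2|_{y=0}\,\partial_Y\big)\Delta_*\phi_1 .
\end{align*}
We impose the boundary conditions allowed in Section \ref{cell}. They are all homogeneous, except that $\partial_Y\phi_3=-(z^1-\langle z^1\rangle)|_{y=0}$ on the modes with $\kappa=0$, $\sigma\ne0$. On the mode $\kappa=\sigma=0$, the first equation integrates to $\partial_Y^2\phi_3=u_1v_2+u_2v_1$. On that mode we thus have $\partial_Y\phi_3=-g_0$ at $Y=0$.

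Set $\Psi:=\chi(y)\sum_{n=1}^4\lambda^n\phi_n$. Let $\bb''$ be the sum of $\nabla^\perp\Psi$ and its counterpart at the top. Then $|\bb''|\le CK\lambda e^{-cKd}$ for some $c>0$, which gives the bounds on $\bb''$.

\emph{Its residual.} With $\mathbf{Z}:=\bz+\bar U\mathbf{e}_1$, the curl of $\cN(\bz+\bb'')-\cN(\bz)$ in $y<h/2$ is
\[
(\partial_t-\Delta)\Delta\Psi+(\mathbf{Z}+\nabla^\perp\Psi)\cdot\nabla\Delta\Psi+\nabla^\perp\Psi\cdot\nabla\curl\mathbf{Z}.
\]
On layer functions, $\partial_x$, $\partial_y$, $\partial_t$ act as $K(\partial_X+\lambda^3\partial_x)$, $K\partial_Y$, $K^2(\partial_\tau+\lambda^6\partial_t)$. Also $\mathbf{Z}=\bz|_{y=0}+O(\lambda^3Y)$. The equations for the $\phi_n$ cancel the terms of order $K^4\lambda^n$ for $n\le4$, so the curl is $O(K^4\lambda^5e^{-cKy})$.

A test field in $\cV$ has the form $\nabla^\perp\Phi$ with $\Phi=\Phi_y=0$ at $y=0$, and Hardy's inequality gives $\|\Phi/y^2\|\le C\|\Phi_{yy}\|$. The $\cV'$ norm of the residual is therefore at most
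\[
CK^4\lambda^5\|y^2e^{-cKy}\|\le CK^{3/2}\lambda^5=CK^{-1/6}.
\]

\emph{Its boundary values.} Since $K\lambda^3=1$, the field $\bb''$ satisfies (a) up to two errors, both due to the modes with $\kappa=0$. The first is a tangential velocity $O(\lambda)$, produced by $\phi_4$ and independent of $\tau$. We remove it with $\cB_1$. The second is a normal velocity of the form $K^{-1}\partial_xe(x,t,\tau)$, where $e$ is bounded with all its derivatives. It has zero mean, so we can remove it with the gradient of a periodic harmonic function. This gradient is $O(K^{-1})$. Its tangential trace is $O(K^{-1})$ in $C^2$, with time derivative $O(K)$, and we remove that trace with $\cB_{1/K}$.

Let $\bb'$ be the sum of these three corrections. Then (a) holds and $|\bb'|\le C\lambda$. The time derivative of the gradient vanishes in $\cV'$, so \eqref{lift} gives $\|\cS\bb'\|_*\le C(\lambda+K^{-1/2})$. Finally,
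$\|\bb'\otimes(\bz+\bb'')\|+\|\bb'\otimes\bb'\|\le C\lambda(1+K^{1/2}\lambda)\le CK^{-1/6}$.
This proves (b).

\emph{Dependence on the amplitude.} For the pair $(\epsilon\varphi,\epsilon\bz)$, the fields $\bb'$, $\bb''$ and $\bff$ are polynomials in $\epsilon$, of degree at most $8$ and without constant term. The bounds in (b) hold uniformly for $\epsilon\in[0,1]$. By Lagrange interpolation, they hold for each coefficient. The coefficient of $\epsilon$ in $\bb$ comes only from $\phi_1$ and from the part of $\phi_4$ forced by $\partial_x\partial_X(\partial_\tau-2\Delta_*)\phi_1$. Its wavenumbers therefore have modulus at least $K-C$. The coefficient of $\epsilon$ in $\bff$ is its image under $\cS$, so it is annihilated by $\Pi$ for large $K$. This proves (c).
\end{proof}

\subsubsection{\underline{Producing a prescribed slip}}
Let $\mathcal{G}_N$ be the space of pairs of real trigonometric polynomials in $x$ of degree at most $N$, constants included. Let $g^1,\dots,g^n$ be a basis of $\mathcal{G}_N$.

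\begin{lemma}\label{cubic}
One can choose $\theta_0,\theta_1$ such that every $\tau$-independent $\varphi$ has zero slip, while
\begin{equation}\label{input}
\varphi=\sum_{l=1}^n\big[c(t)\cos(5^l\tau)+c_l(t)\cos(2\cdot5^l\tau)\big]\qquad\text{has the slip}\qquad g=c^2\sum_{l=1}^nc_l\,g^l .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mu(s)$ be the slip obtained from \eqref{p12}-\eqref{slip} when $\partial_\tau$ is replaced by $s\partial_\tau$ and the wall value of $\phi_1$ is $(\cos X+\cos2X)(\cos\tau+\cos2\tau)$. We first check that $\mu$ satisfies the hypotheses of Lemma \ref{mux}.

Only finitely many modes occur, all with $\kappa\neq0$. On each of them the operator is affine in $s$, and it is invertible from $H_0^2$ to $H^{-2}$ for real $s$. Together with \eqref{phi}, this shows that $\mu$ is real-analytic.

As $s\to\infty$, the field $\mathbf{u}_1:=(u_1,v_1)^\top$ converges in $L^2\cap L^4$ to an irrotational divergence-free field $\mathbf{u}_\infty$, again by \eqref{phi}. Since $\nabla\cdot(\mathbf{u}_\infty\otimes\mathbf{u}_\infty)$ is a gradient, the energy identity for $\mathbf{u}_2:=(u_2,v_2)^\top$ over one period in $\tau$ gives
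\[
\|\mathbf{u}_2\|_{L^2}\le\|\nabla\mathbf{u}_2\|_{L^2}\le\|\mathbf{u}_1\otimes\mathbf{u}_1-\mathbf{u}_\infty\otimes\mathbf{u}_\infty\|_{L^2}\to0 .
\]
The first inequality holds because $\mathbf{u}_2$ has zero $X$-mean. Hence $\mu(+\infty)=0$.

To compute $\mu(0)$, consider the steady problem with wall value $\cos X+\cos2X$. We have
\begin{align*}
\phi_1&=(1+Y)e^{-Y}\cos X+(1+2Y)e^{-2Y}\cos2X,\\
\Delta_*^2\phi_2&=\{\phi_1,\Delta_*\phi_1\}=-(6+8Y)e^{-3Y}\sin X+e^{-2Y}\sin2X+\cdots,
\end{align*}
where the omitted harmonics $\sin3X$ and $\sin4X$ do not contribute to \eqref{slip}. Thus $\phi_2=p_1\sin X+p_2\sin2X+\cdots$, with
\[
p_1=\tfrac1{32}\big[(9-14Y)e^{-Y}-(9+4Y)e^{-3Y}\big],\qquad p_2=\tfrac1{32}Y^2e^{-2Y}.
\]
After an integration by parts, the steady slip is
\begin{equation}\label{steady}
\boxed{\int_0^\infty\big(Ye^{-Y}p_1+8Ye^{-2Y}p_2\big)dY=-\frac{31}{512}+\frac{3}{512}=-\frac{7}{128}}
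\end{equation}
Since $\langle(\cos\tau+\cos2\tau)^3\rangle=3/4$, we obtain $\mu(0)=-21/512\ne0$.

Set $\sigma_0:=0$ and $\sigma_l:=5^l$ for $1\le l\le n$. By Lemma \ref{mux}, the vectors $(\mu(\sigma_l/\kappa^2))_{0\le l\le n}$ span $\mathbb{R}^{n+1}$ as $\kappa$ runs through the powers of $5$. We can thus choose finitely many distinct powers $\kappa_j$ of $5$, unrelated to the integers of Section \ref{quad}, and pairs $(h_{j0},h_{j1})\in\mathcal{G}_N$, such that
\begin{equation}\label{design}
\sum_j(h_{j0},h_{j1})=0,\qquad\sum_j\mu(\sigma_l/\kappa_j^2)\,(h_{j0},h_{j1})=g^l\quad(1\le l\le n).
\end{equation}
Define
$\theta_i:=\sum_j[\cos\kappa_jX+\kappa_j^{-1}h_{ji}(x)\cos2\kappa_jX]$.

The slip is a cubic form in $\theta_i\varphi$. A triple of modes contributes only if its wavenumbers sum to zero and its frequencies sum to zero. Among the numbers $\pm5^j$ and $\pm2\cdot5^j$, the only triples with zero sum are $\pm(5^j,5^j,-2\cdot5^j)$, up to order. Hence each pair $(j,l)$ contributes separately, with the amplitude $\kappa_j^{-1}h_{ji}c^2c_l$. The change of variables $(X,Y,\tau)\mapsto(\kappa_jX,\kappa_jY,\sigma_l\tau)$ shows that its coefficient is $\kappa_j\mu(\sigma_l/\kappa_j^2)$. By \eqref{design}, this proves \eqref{input}. In the same way, \eqref{steady} shows that a $\tau$-independent $\varphi$ has the slip $g_i=-\frac7{128}\varphi^3\sum_jh_{ji}=0$.
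\end{proof}

\subsubsection{\underline{A slip that brings the flow near equilibrium}}
Let $M$ be the constant in \eqref{absorb}.

\begin{lemma}\label{reference}
Given $\delta>0$, there are $T_2,C_1>0$ with the following property. For every $\delta'>0$ there is a family of smooth fields $\hat\bz:[0,T_2]\to H$, indexed by the $\xi\in\cV$ with $\|\nabla\xi\|\le M$ and bounded in every $C^j$, such that
\[
\|\hat\bz\|_4\le C_1,\qquad\|\hat\bz(T_2)\|\le\delta^2/2,\qquad\|\hat\bz(0)-\xi\|+\|\cN(\hat\bz)\|_*\le\delta' .
\]
Their tangential traces $\hat g$ take values in one space $\mathcal{G}_N$ and vanish outside one compact subinterval of $(0,T_2)$.
\end{lemma}

\begin{proof}
Consider the functions $\cos(jx)\sin(n\pi y/h)$, $\sin(jx)\sin(n\pi y/h)$ and $\cos(n\pi y/h)$, for $j,n\ge1$. They are orthogonal eigenfunctions of $-\Delta$, with eigenvalues at least $\pi^2/h^2$, and they are constant on each wall. Their images under $\nabla^\perp$ form an orthogonal basis of $H$. Let $\mathbb{P}_N$ be the orthogonal projection of $L^2$ onto the span of the basis fields with eigenvalue at most $N^2$. For such an eigenfunction $e$ and for $\br\in\cV$, we have $\int\br\cdot\nabla^\perp e=-\int e\curl\br$. Bessel's inequality then gives
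\begin{equation}\label{bessel}
\|\curl\mathbb{P}_N\br\|\le\|\nabla\br\|,\qquad\|(I-\mathbb{P}_N)\br\|\le N^{-1}\|\nabla\br\| .
\end{equation}

Let $\bz=\nabla^\perp\Psi$ solve the Galerkin system
\[
\bz_t=\Delta\bz-\mathbb{P}_N\bff,\qquad\bff:=(\bz\cdot\nabla)\bz+\cL\bz,\qquad\bz(0)=\mathbb{P}_N\xi .
\]
Set $\zeta:=\Delta\Psi$ and test with $-\nabla^\perp\zeta$. On the walls, $\zeta$ is constant in $x$ and the first component of $\bff$ is $z^1z^1_x$, so no boundary term appears. We get
\[
\frac12\frac{d}{dt}\|\zeta\|^2+\|\nabla\zeta\|^2=-\int_\Omega\zeta\,\big[(\bz+\bar U\mathbf{e}_1)\cdot\nabla\zeta-\bar U''\Psi_x\big]=0,
\]
because $\bar U''$ is constant and $\int\Psi_x\Delta\Psi=0$. Hence $\|\zeta(t)\|\le Me^{-\pi^2t/h^2}$ and $\int_0^\infty\|\nabla\zeta\|^2dt\le M^2/2$.

By Parseval's identity, $\|\bz\|_{H^1}\le C\|\zeta\|$ and $\|\bz\|_{H^2}\le C\|\nabla\zeta\|$. Choose $T_2$, independently of $N$ and $\xi$, so that $\|\bz(T_2)\|\le\delta^2/4$. On $[0,T_2]$, the norms $\|\bz\|_4$ and $\|\bff\|_{L^2_tL^2}$ are bounded independently of $N$ and $\xi$. Let $C_1-1$ be a bound for the first. Since $\cN(\bz)=(I-\mathbb{P}_N)\bff$, \eqref{bessel} gives $\|\bz(0)-\xi\|+\|\cN(\bz)\|_*\le C/N$. Fix $N$ so that this is at most $\delta'/2$.

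Let $g$ be the tangential trace of $\bz$. Take $\chi_\ell\in C_c^\infty(0,T_2)$ equal to $1$ on $[\ell^2,T_2-\ell^2]$, with $0\le\chi_\ell\le1$ and $|\chi_\ell'|\le C\ell^{-2}$. Set $\hat\bz:=\bz-(1-\chi_\ell)\cB_\ell g$, so that $\hat g=\chi_\ell g$. The correction is supported in two time intervals of length $\ell^2$. By \eqref{lift}, it changes the endpoint values, the norm $\|\cdot\|_4$ and the residual by at most $C_N\ell^{1/2}$. It remains to fix $\ell$ small.
\end{proof}

\subsection{Combining the contributions}

The profiles of Theorem \ref{main} are
\[
F_0:=F^\flat+F_0^K,\qquad F_1:=F_1^K .
\]
They are trigonometric polynomials of zero mean. The profile $F^\flat$ and the time $T_1$ are already fixed. We now choose a radius $\delta$, then $\theta_0,\theta_1$, and finally $K$. It is essential that $\delta$ does not depend on $\theta_0,\theta_1$.

\subsubsection{\underline{Small states}}
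Let $\theta_0,\theta_1$ be any functions for which $\tau$-independent inputs have zero slip. Constants denoted by $C_0$ are independent of $\theta_0,\theta_1$ and $K$. Given $\xi\in H$ with $0<\epsilon:=\rho(\xi)\le1$, write
\[
\xi=\epsilon\xi_1+\epsilon^2\xi_2,\qquad\xi_1:=\epsilon^{-1}(I-\Pi)\xi,\qquad\xi_2:=\epsilon^{-2}\Pi\xi .
\]
Starting from $\xi$, we apply on $[0,T_1]$ the input $\psi:=\epsilon\varphi(\xi_1,\xi_2)$ of Lemma \ref{second}.

By \eqref{w12}, the field $\bz:=\epsilon\bw_1+\epsilon^2\bw_2$ satisfies $\|\bz\|_4\le C_0\epsilon$ and $\|\cN(\bz)\|_*\le C_0\epsilon^3$. By parabolic smoothing, the pairs $(\varphi,\bw_1+\epsilon\bw_2)$ form an admissible family with $\mathcal{I}=[1,2]$. Let $\bb$ be the field given by Lemma \ref{layer}(c). Since the slip is zero, $\bz+\bb$ has the same initial and boundary values as $\bw$. For large $K$ we have $\|\bb'\|_4+\sup d|\bb''|\le c_0\epsilon$, and
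\[
\|\cN(\bz+\bb)\|_*\le C_0\epsilon^3+\omega_K\epsilon,\qquad\|\Pi\cN(\bz+\bb)\|_*\le C_0\epsilon^3+\omega_K\epsilon^2 .
\]
Here $\omega_K\le1$ depends on $\theta_0,\theta_1$ but not on $\xi$, and $\omega_K\to0$ as $K\to\infty$.

Let $\br:=\bw-\bz-\bb$. Lemma \ref{stab} gives $\|\br\|_\cE\le C_0\epsilon(\epsilon+\omega_K)$. Next we apply $\Pi$ to \eqref{req}, with $\bz+\bb$ in place of $\bz$. By \eqref{lin} and \eqref{prod},
\[
\|\Pi\br\|_\cE\le C_0\big(\epsilon^3+\omega_K\epsilon^2+\epsilon\|\br\|_\cE+\|\br\|_\cE^2\big)\le C_0\epsilon^2(\epsilon+\omega_K).
\]
Since $\bb(T_1)=0$ and $\Pi\bw_1=0$, Lemma \ref{second} yields
\[
\max\big\{\epsilon^{-2}\|\Pi\bw(T_1)\|,\ \epsilon^{-1}\|(I-\Pi)\bw(T_1)\|\big\}\le\tfrac12e^{-\alpha T_1}+C_0(\epsilon+\omega_K).
\]
Fix $\delta\in(0,1]$ with $C_0\delta\le\frac14e^{-\alpha T_1}$. For any $\theta_0,\theta_1$ as above and all sufficiently large $K$, we conclude that
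\begin{equation}\label{local}
\rho(\xi)\le\delta\quad\Longrightarrow\quad\rho(\bw(T_1))\le e^{-\alpha T_1/2}\rho(\xi),\qquad\sup_{[0,T_1]}\big(\|\bw\|+|\psi|\big)\le C_K\,\rho(\xi).
\end{equation}
For $\xi=0$ we take $\psi=0$.

\subsubsection{\underline{Moderate states}}
Let $\vartheta$ be harmonic in $\Omega$, with $\vartheta_y=F^\flat$ at the bottom and $\vartheta_y=0$ at the top. Take $T_2,C_1$ from Lemma \ref{reference}. Let $C_2$ be the constant of Lemma \ref{stab} on $[0,T_2]$ for the bound $C_1+\|\nabla\vartheta\|_4+1$. Lemma \ref{reference}, with $\delta':=\delta^2/(4C_2)$, gives $N$ and the fields $\hat\bz$.

Write $\hat g=\sum_lc_l(t)g^l$, and fix $c\in C_c^\infty(0,T_2)$ equal to $1$ on the supports of all the $\hat g$. Take $\theta_0,\theta_1$ from Lemma \ref{cubic}, and $\varphi$ as in \eqref{input}. The slip is then $\hat g$. It depends only on the products $\theta_i\varphi$. After multiplying the $\theta_i$ by one large constant and dividing $\varphi$ by it, we may therefore assume that $|\varphi|\le1$ for all $\xi$. The slip of $\tau$-independent inputs remains zero. This fixes $\theta_0,\theta_1$.

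Starting from $\xi\in\cV$ with $\|\nabla\xi\|\le M$, we apply the input $\psi(t):=\varphi(t,K^2t)$ on $[0,T_2]$. It also drives $F^\flat$, which we account for as follows. Since $\nabla\vartheta$ is a potential flow, we have in $\cV'$
\[
\cN(\hat\bz+\psi\nabla\vartheta)=\cN(\hat\bz)+\psi\,\bff_0,\qquad\bff_0:=\cL\nabla\vartheta+\nabla\cdot(\hat\bz\otimes\nabla\vartheta+\nabla\vartheta\otimes\hat\bz).
\]
Let $\varphi^\sharp$ be the $\tau$-primitive of $\varphi$ with zero mean, and set
\[
\bz:=\hat\bz+\varphi\nabla\vartheta-K^{-2}\varphi^\sharp\,\mathbb{P}\bff_0 .
\]
The field $\mathbb{P}\bff_0$ is smooth and tangent to the walls. The fast time derivative of the last term cancels $\psi\bff_0$ in $\cV'$, so that $\|\cN(\bz)-\cN(\hat\bz)\|_*\le CK^{-2}$. The pairs $(\varphi,\bz)$ form an admissible family, and $\langle\bz\rangle=\hat\bz$.

Let $\bb$ be given by Lemma \ref{layer}. Then $\bz+\bb$ has the same boundary values as $\bw$, and it equals $\hat\bz$ at $t=0$ and $t=T_2$. For large $K$, Lemma \ref{stab} applies with the constant $C_2$ and gives
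$\|\bw-\bz-\bb\|_\cE\le C_2(\delta'+CK^{-1/6})\le\delta^2/2$.
Hence $\|\bw(T_2)\|\le\delta^2$, and
\begin{equation}\label{global}
\xi\in\cV,\ \ \|\nabla\xi\|\le M\quad\Longrightarrow\quad\rho(\bw(T_2))\le\delta,\qquad\sup_{[0,T_2]}\big(\|\bw\|+|\psi|\big)\le C_K .
\end{equation}
We fix $K$ so that \eqref{local} and \eqref{global} both hold.

\subsubsection{\underline{The closed loop}}
The feedback is defined as follows.
\begin{itemize}
\item If $\rho(\xi)\le\delta$, then $T(\xi):=T_1$ and $\mathcal{K}[\xi]$ is the input in \eqref{local}.
\item If $\rho(\xi)>\delta$, $\xi\in\cV$ and $\|\nabla\xi\|\le M$, then $T(\xi):=T_2$ and $\mathcal{K}[\xi]$ is the input in \eqref{global}.
\item Otherwise, $T(\xi):=1$ and $\mathcal{K}[\xi]:=0$.
\end{itemize}
The input is bounded independently of the data. It is smooth and vanishes near the sampling times, which tend to infinity. Existence, uniqueness and smoothness therefore follow interval by interval.

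If $\rho(\bw(0))\le\delta$, we iterate \eqref{local} and obtain $E(t)+\psi(t)^2\le C\rho(\bw(0))^2e^{-\alpha t}$. Since $\rho(\xi)^2\le\|\xi\|$ whenever $\rho(\xi)\le1$, this gives \eqref{decay}.

Otherwise, $\|\bw(0)\|\ge\delta^2$. By \eqref{absorb} and \eqref{global}, the first regime is reached at a sampling time $t_*\le C+\alpha_*^{-1}\log(1+E(0))$, and it is never left. We have $E+\psi^2\le C(1+E(0)e^{-\alpha_*t})$ before $t_*$, and $E+\psi^2\le Ce^{-\alpha(t-t_*)}$ afterwards. Hence, for all $t\geq0$,
\[
e^{\alpha t}\big(E(t)+\psi(t)^2\big)\le Ce^{\alpha t_*}+CE(0)\max\big\{1,e^{(\alpha-\alpha_*)t_*}\big\}\le C(1+E(0))^m\le CE(0)^m .
\]
This completes the proof of Theorem \ref{main}. \hfill$\square$

\section{Two Limiting Examples}

We now prove Theorem \ref{sharp}.

\subsection{An even shear perturbation}

We use the original units. Let $\mathsf{m}(t):=\int_\Omega u\sin(\pi y/L_y)$. Since the profiles have zero mean, $\int_0^{L_x}v\,dx=0$ for every $y$. Testing the error equation with $\sin(\pi y/L_y)\mathbf{e}_1\in\cV$ therefore gives
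\[
\Big|\dot{\mathsf{m}}+\frac{\alpha_*}{2}\mathsf{m}\Big|=\frac{\pi}{L_y}\Big|\int_\Omega uv\cos(\pi y/L_y)\Big|\le\frac{\pi}{L_y}E .
\]
Moreover, $|\mathsf{m}|\le\sqrt{L_xL_yE}$, with equality at $t=0$. If $E(t)\le Me^{-\alpha t}$ with $\alpha>\alpha_*$, then $e^{\alpha_*t/2}\mathsf{m}(t)\to0$. Integrating over $(0,\infty)$, we obtain
\[
\sqrt{L_xL_yE(0)}\le\frac{\pi}{L_y}\int_0^\infty e^{\alpha_*t/2}E(t)\,dt\le\frac{\pi M}{L_y(\alpha-\alpha_*/2)} .
\]
This proves (i). \hfill$\square$

\subsection{An odd shear perturbation}

We return to the normalized units. Let $F:=F_0=F_1$; if $F=0$, we may take $\psi=0$. Suppose that a solution as in (ii) exists, with $E_*\le1$. The constants below do not depend on $E_*$, $\epsilon$ or $\psi$.

We first show that $\bw$ is small in $L^4$. The identity $\int_\Omega\bw\cdot\nabla F=-2\psi\int_0^{2\pi}F^2dx$ gives $\psi(0)=0$ and $|\psi|\le C\sqrt{E_*}$. Let $\mathbf{D}$ be the steady Stokes flow with the boundary values \eqref{BC} for $\psi=1$, and let $A_0:=\mathbb{P}\Delta$ with domain $H^2\cap\cV$. The unsteady Stokes flow with zero initial value and the boundary values of $\bw$ is
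\[
\bz(t)=\psi(t)(I-\mathbb{P})\mathbf{D}-\int_0^t\mathbf{k}(t-s)\psi(s)\,ds,\qquad\mathbf{k}(t):=A_0e^{tA_0}\mathbb{P}\mathbf{D}.
\]
Let $g$ be the tangential trace of the smooth field $\mathbb{P}\mathbf{D}$, and let $0<t\le1$. By \eqref{lift}, $\mathbb{P}\mathbf{D}$ is the sum of $\cB_{\sqrt t}\,g$, which is $O(t^{1/4})$ in $H$, and of a field which is $O(t^{-1/4})$ in $\cV$. The same holds for $\partial_x\mathbb{P}\mathbf{D}$. The spectral theorem then gives $\|\mathbf{k}\|+\|\mathbf{k}_x\|\le Ct^{-3/4}$ and $\|\mathbf{k}_y\|\le Ct^{-5/4}$. By the anisotropic Ladyzhenskaya inequality,
\[
\|\mathbf{k}\|_{L^4(\Omega)}^4\le C\|\mathbf{k}\|^2\big(\|\mathbf{k}\|+\|\mathbf{k}_x\|\big)\|\mathbf{k}_y\|\le Ct^{-7/2}.
\]
Since $\mathbf{k}$ decays exponentially for $t\ge1$, it belongs to $L^1(0,\infty;L^4)$. Hence $\|\bz(t)\|_{L^4(\Omega)}\le C\sqrt{E_*}$. As $\cN(\bz)=\cL\bz+\nabla\cdot(\bz\otimes\bz)$, Lemma \ref{stab} gives $\|\bw\|_4\le C\sqrt{E_*}$ on every interval $[n,n+1]$.

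Let $\tilde\bw$ be the reflection of $\bw$. Because $F_0=F_1$, it is a solution for the same input. The difference $\br:=\bw-\tilde\bw$ thus vanishes on the walls and solves $\cS\br=-\nabla\cdot(\bw\otimes\br+\br\otimes\tilde\bw)$. For small $E_*$, \eqref{lin} gives
\[
\br(n+1)=e^A\br(n)+\bff_n,\qquad\|\bff_n\|\le C\sqrt{E_*}\,\|\br(n)\| .
\]
We use \eqref{dich} with some $\Lambda\in(2\alpha_*,\alpha/2)$. Then $B:=\sup_ne^{\Lambda n}\|\br(n)\|$ is finite. The initial value $\br(0)=2\bw(0)$ is an eigenvector of $A$ with eigenvalue $-2\alpha_*$, so it lies in $H_s$. The components of $\br(n)$ in $H_f$ and $H_s$ are therefore
\[
\sum_{j<n}e^{(n-1-j)A}(\bff_j)_f\qquad\text{and}\qquad-\sum_{j\ge n}e^{(n-1-j)A}(\bff_j)_s ,
\]
where the second formula uses $B<\infty$. By \eqref{dich}, $B\le C\sqrt{E_*}\,B$. For small $E_*$ this forces $B=0$, which contradicts $\epsilon\ne0$. This proves (ii). \hfill$\square$

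\section{Conclusion and Outlook}

For a two-dimensional Poiseuille flow with nonzero pressure gradient, one bounded input acting through two fixed zero-mean wall profiles achieves well-posed global stabilization, at any prescribed rate and any Reynolds number. This supports the proposal of \cite{BKW} that convection can serve as the control mechanism. For large rates, an overshoot of order $E(0)^{1/2}$ and an asymmetry between the walls are unavoidable. We have not treated actuation on one wall only, output feedback, or three-dimensional channels. Bounds on the wavenumbers $k$ and $K$ in terms of $R$ and $\alpha$ would be needed before the design could be tested numerically.

\begin{thebibliography}{99}
\bibitem{VK} R. V\'azquez and M. Krsti\'c, ``A closed-form feedback controller for stabilization of the linearized 2-D Navier-Stokes Poiseuille system,'' \emph{IEEE Trans. Automat. Control}, vol. 52, 2007.
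\bibitem{K26} M. Krsti\'c, ``Fredholm backstepping with Heymann pre-feedback for linearized Navier-Stokes 2D channel,'' arXiv:2609.19331.
\bibitem{Barbu} V. Barbu, ``Stabilization of a plane channel flow by wall normal controllers,'' \emph{Nonlinear Anal.}, vol. 67, 2007.
\bibitem{Munteanu} I. Munteanu, ``Normal feedback stabilization of periodic flows in a two-dimensional channel,'' \emph{J. Optim. Theory Appl.}, vol. 152, 2012.
\bibitem{CE} S. Chowdhury and S. Ervedoza, ``Open loop stabilization of incompressible Navier-Stokes equations in a 2d channel using power series expansion,'' \emph{J. Math. Pures Appl.}, vol. 130, 2019.
\bibitem{BLK} A. Balogh, W.-J. Liu, and M. Krsti\'c, ``Stability enhancement by boundary control in 2-D channel flow,'' \emph{IEEE Trans. Automat. Control}, vol. 46, 2001.
\bibitem{LLWZ} J. Liao, Q. L\"u, Y. Wang, and P. Zhang, ``Small time global controllability of Navier-Stokes equations,'' arXiv:2612.24492.
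\bibitem{HLZZ} F. Huang, Z. Liu, P. Zhang, and Y. Zhuo, ``Global controllability of the Navier-Stokes equations with a scalar control,'' arXiv:2612.48905.
\bibitem{Opt} ``Optimal numbers of actuators and outputs for semiglobal stabilization of the three-dimensional Navier-Stokes equations,'' arXiv:2612.44243.
\bibitem{BKW} M. C. Belhadjoudja, M. Krsti\'c, and E. Witrant, ``Convection-enabled boundary control of a 2D channel flow,'' arXiv:2403.15958.
\bibitem{CC} J.-M. Coron and E. Cr\'epeau, ``Exact boundary controllability of a nonlinear KdV equation with critical lengths,'' \emph{J. Eur. Math. Soc.}, vol. 6, 2004.
\bibitem{CRX} J.-M. Coron, I. Rivas, and S. Xiang, ``Local exponential stabilization for a class of Korteweg-de Vries equations by means of time-varying feedback laws,'' \emph{Anal. PDE}, vol. 10, 2017.
\bibitem{BM} K. Beauchard and F. Marbach, ``Unexpected quadratic behaviors for the small-time local null controllability of scalar-input parabolic equations,'' \emph{J. Math. Pures Appl.}, vol. 136, 2020.
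\bibitem{Riley} N. Riley, ``Steady streaming,'' \emph{Annu. Rev. Fluid Mech.}, vol. 33, 2001.
\bibitem{Ilin} K. Ilin, ``Steady streaming in a channel with permeable walls,'' arXiv:1110.1294.
\bibitem{Liu} W. Liu, ``An approximation algorithm for nonholonomic systems,'' \emph{SIAM J. Control Optim.}, vol. 35, 1997.
\bibitem{CEW} M. Coti Zelati, T. M. Elgindi, and K. Widmayer, ``Enhanced dissipation in the Navier-Stokes equations near the Poiseuille flow,'' \emph{Comm. Math. Phys.}, vol. 378, 2020.
\bibitem{DL} S. Ding and Z. Lin, ``Enhanced dissipation and transition threshold for the 2-D plane Poiseuille flow via resolvent estimate,'' arXiv:2008.10057.
\bibitem{Temam} R. Temam, \emph{Navier-Stokes Equations: Theory and Numerical Analysis}. AMS Chelsea, 2001.
\end{thebibliography}

\end{document}
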